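# Feature selection with nuisance parameters needs exactly four moments

Claude

*Autonomous unpublished manuscript*

## Summary

With normal errors, informative features can be identified among $p$ candidates once the Hellinger degree of separation exceeds a multiple of $\log p/n$. We ask how many moments of the errors this conclusion needs in linear regression with an arbitrary fixed design and arbitrarily many nuisance parameters. The answer is four. If the errors have standard deviation $\sigma$ and $L_4$-norm $\rho\sigma$, a separation of order $\rho\log p/n$ suffices, with no dimension term and no symmetry or eigenvalue condition. The factor $\rho$ is optimal up to $\log\rho$. For every $r<4$, by contrast, there is a fixed error density with finite $r$th moment under which every method fails, even when the separation exceeds $\log p/n$ by a power of $n$. As applications, we show that finite variance still permits exponentially many features at a larger separation, and we obtain sub-Gaussian confidence intervals for one coefficient, whatever the number of other coefficients.

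**Keywords:** Degree of separation; fixed design; heavy tails; kurtosis; nuisance parameters; selection consistency.

## 1 Introduction

Selection among exponentially many features requires each false model to be rejected with an exponentially small probability of error. Normal errors provide such bounds directly. With heavier tails they must come from redundancy in the data, and nuisance parameters use up that redundancy. We determine how heavy the tails may be.

Consider the regression model
$$Y=\mu^0+\varepsilon,\qquad \mu^0=X\beta^0+W\eta^0, \tag{1}$$
where $X$ is $n\times p$ with $p\ge2$, $W$ is $n\times q$, and both are nonrandom. The errors are independent, with mean zero and variance at most $\sigma^2$. The target is $A_0=\{j:\beta_j^0\ne0\}$, of size $p_0$, and $\eta^0$ is an unrestricted nuisance parameter. Let $V_A$ be the span of the columns of $W$ and of the columns of $X$ indexed by $A$. The degree of separation is
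$$C_{\min}=\min_{A\ne A_0,\ |A|\le p_0}\ \inf_{\nu\in V_A}\frac{\Psi((\mu^0-\nu)/\sigma)}{n|A_0\setminus A|},\qquad \Psi(x)=\sum_{i}\min(x_i^2,1). \tag{2}$$
The squared Hellinger distance $1-e^{-x^2/8}$ between $N(0,1)$ and $N(x,1)$ lies between $\min(x^2,1)/9$ and $\min(x^2,1)$. Up to constants, (2) is therefore the fixed-design form of the quantity introduced by Shen, Pan and Zhu [12]. Their key condition for selection consistency is
$$C_{\min}\ge d_0\frac{\log p}{n}. \tag{3}$$

Two themes of [12] are that (3) accommodates many nuisance parameters, and that in linear regression it requires only a finite variance. The first is developed for a known likelihood under an entropy condition. The second is stated for random designs with bounded regression functions and no nuisance parameters. We ask what happens when the two meet.

For arbitrary designs, selection under separation conditions of this order is understood when the errors are normal or sub-Gaussian [8] [13]. With finitely many moments, least squares criteria handle polynomially many features [9], and the Lasso handles more when the design is bounded and incoherent [11]. Huber-type estimators have exponential deviation bounds under conditions involving the dimension of the fitted model [7] [14]. The closest of these results is [7]. It assumes symmetric errors, and that no vector in the column space concentrates on a set of observations of size proportional to the dimension. Whether Hellinger two-point bounds are attainable has been studied for convex models [6] and for location models [4].

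Three issues remain. First, does any finite number of moments make (3) sufficient for all designs? Second, if so, how many are needed? Third, how does $d_0$ depend on the errors? We know of no earlier answer to any of them.

We show that four moments suffice and that no smaller number does. Moreover, the best $d_0$ is the fourth root of the kurtosis, up to a logarithmic factor. Neither $q$ nor $p_0$ enters $d_0$, and the method does not need to know $p_0$.

Section 2 constructs the method. Section 3 gives the error bound and the necessary condition. Section 4 treats finite variance and estimation of one coefficient. Proofs are in Section 5.

## 2 Method

Constrained $L_0$ least squares cannot serve our purpose. Let the columns of $X$ indicate $p$ disjoint blocks of $\lceil d_0\log p\rceil$ observations, with $q=0$ and $\beta^0=(\sigma,0,\dots,0)$. Then (3) holds, and the best single feature is the block with the largest absolute sum. Under Student errors, the largest false sum grows like a power of $p$, while the true sum is $O_P(\log p)$.

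We instead test residuals against acceptance regions, in the tradition of selection by testing [2]. The construction uses constants $\rho\ge1$ and $L\in(0,\infty]$, specified in Assumption A below. In this section and in the proofs we rescale so that $\sigma=1$. Put $c_0=10^7$.

### 2.1 Acceptance regions

Fix $t\ge1$ and $T=c_0\rho t$. Let $\mathcal A\subset\mathbb R^n$ be an affine subspace on which $\Psi\ge T$.

For a set $B$ of at most $T/2$ observations, let $\mathbb R^B$ denote the vectors supported on $B$. Let $\nu_B$ be the point of $\mathcal A+\mathbb R^B$ nearest the origin, and put $u^B=\nu_B/\|\nu_B\|^2$. This is the best linear contrast between $0$ and $\mathcal A$ that ignores $B$. Choose $B_*$ to maximize
$$\|u^B\|^2-8|B|/T^2\qquad\text{over } |B|\le T/2. \tag{4}$$
Set $H=\lceil63t\rceil$, $\lambda=\sqrt{Tt}/4$ and $D=\sqrt{24H}/T$. For $|B|\le3H$, write
$$u(B)=u^{B_*\cup B},\qquad u=u(\emptyset),\qquad d(B)=u(B)-u.$$
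The Appendix shows that these are well defined. Following Catoni's device [3], put $\varphi(x)=1+x+8x^2$ and
$$F_B(y)=\sum_{s=\pm1}\prod_{i=1}^n\varphi(s\lambda u_i(B)y_i).$$

An outlier may force us to delete an observation. This changes the contrast, which may expose another outlier. We average over all such histories.

A *chain* is a sequence $S=(S_0,\dots,S_J)$, $J\ge0$, of disjoint sets with at most $3H$ elements in total, of which only $S_0$ may be empty. With $B_j=S_0\cup\dots\cup S_j$, its weight is
$$w(S)=\prod_{i\in S_0}\lambda^2u_i^2\ \prod_{j=1}^J\prod_{i\in S_j}\frac{|S_j|\,d_i(B_{j-1})^2}{9D^2}.$$
Let $g(x)=\frac12\{1+\rho^{-4}x^4I(|x|\le L)\}$ and
$$\Phi(y)=\sum_S w(S)\,F_{B_J}(y)\prod_{i\in B_J}g(y_i).$$
The acceptance region is
$$\mathcal T(\mathcal A,t)=\{y:\ \|y\|_\infty\le L,\ F_\emptyset(y)\le2e^{2t},\ \Phi(y)\le4e^{3t}\}. \tag{5}$$

### 2.2 Selection

Let $l\ge20c_0\rho\log p/n$ be a target level of separation, and put $t=nl/(c_0\rho)$. Call $(A,A')$ a *pair of order $k$* if $|A|\le|A'|$ and $|A'\setminus A|=k\ge1$. Let $\Pi$ be the orthogonal projection onto $V_{\{1,\dots,p\}}\cap V_\emptyset^\perp$.

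**Algorithm 1**

**Step 1.** (Discretization) For each pair of order $k$, choose a maximal $1$-separated subset $\mathcal N(A,A')$ of
$$\{v\in V_{A\cup A'}\cap V_A^\perp:\ \|v\|\le2e^{t/4},\ \ \Psi\ge nlk\text{ on }v+V_A\}. \tag{6}$$

**Step 2.** (Testing) Retain $A$ if there is a residual $y\in Y-V_A$ such that $\|\Pi y\|\le e^{t/4}$, and $y\in\mathcal T(v+V_A,kt)$ for every $k$, every pair $(A,A')$ of order $k$, and every $v\in\mathcal N(A,A')$.

**Step 3.** (Selection) Let $\hat A$ be a retained set of smallest size, or $\emptyset$ if none is retained.

All these conditions are semialgebraic, so $\hat A$ is measurable. The algorithm is an exhaustive search with unoptimized constants, and we make no claim of computational efficiency.

## 3 Theory

### 3.1 Sufficiency of four moments

**Assumption A** (Moments). The $\varepsilon_i$ are independent, with $E\varepsilon_i=0$, $E\varepsilon_i^2\le\sigma^2$ and $E\varepsilon_i^4I(|\varepsilon_i|\le L\sigma)\le\rho^4\sigma^4$.

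Write $\alpha_L=P(\|\varepsilon\|_\infty>L\sigma)$. The main case is $L=\infty$, where $\alpha_L=0$. The errors may be asymmetric, and their distributions may be unknown and unequal.

**Lemma 1** (*Dimension-free separation*). Let $\sigma=1$ and $t\ge1$. Suppose that $\Psi\ge c_0\rho t$ on an affine subspace $\mathcal A$, and let $\mathcal T=\mathcal T(\mathcal A,t)$.

**A.** Under Assumption A, $P(\varepsilon\notin\mathcal T,\ \|\varepsilon\|_\infty\le L)\le2e^{-t}$.

**B.** If $y,y'\in\mathcal T$ and $c\ge1$, then $y-y'$ is at Euclidean distance more than $1$ from $c\mathcal A$.

**Theorem 1** (*Error bound and oracle property*). Under Assumption A, for any $(n,p,q)$, any $(X,W)$ and any $l\ge20c_0\rho\log p/n$,
$$\sup_{(\beta^0,\eta^0):\,C_{\min}\ge l}P(\hat A\ne A_0)\le\exp\Big(-\frac{nl}{4c_0\rho}\Big)+\alpha_L. \tag{7}$$
In particular, let $L=\infty$ and $d_0=20c_0\rho$, and take $l=d_0\log p/n$. Under (3), with probability at least $1-p^{-5}$, we have $\hat A=A_0$, so least squares on $\hat A$ equals the oracle least squares fit.

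Thus four moments give an exponential bound of the same form as normal errors do, uniformly over the $L_0$-band $\{C_{\min}\ge l\}$. The number of nuisance parameters may be of order $n$ while the separation is only of order $\log p/n$.

### 3.2 Necessary condition for selection consistency

Fix an error density $f$ with mean zero and variance $\sigma^2=1$. Say that *selection is impossible at level $l$* for $(n,p,f)$ if there are $X$, $W$ and $\gamma>0$ with the following two properties, where $e_j$ is the $j$th unit vector:

- each of $\beta^0=\gamma e_1,\dots,\gamma e_p$ has $C_{\min}\ge l$;
- under i.i.d. errors from $f$, every selector $\hat A$ satisfies $\sup_{j,\eta^0}P_{\gamma e_j,\eta^0}(\hat A\ne\{j\})\ge1/2$.

The selector may know $f$, $\gamma$ and that $p_0=1$.

**Theorem 2** (*Necessity of four moments*). Let $n_*=\min(p,n/\log p)$.

**A.** (Dependence on kurtosis) For each $\rho\ge20$ there is a smooth symmetric $f$ with $E\varepsilon_1^4\le\rho^4$ such that, whenever $n_*\ge\rho^{144}$, selection is impossible at level
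$$\frac{\rho}{1320\log\rho}\cdot\frac{\log p}{n}.$$

**B.** (Fewer moments) For each $r\in[2,4)$ there are $c_r>0$ and a smooth symmetric $f$ with $E|\varepsilon_1|^r<\infty$ such that, whenever $n_*$ is sufficiently large, selection is impossible at level $n_*^{c_r}\log p/n$.

In both parts, $f$ does not depend on $(n,p)$. Theorems 1 and 2 place the best $d_0$ between constant multiples of $\rho/\log\rho$ and $\rho$. We do not close this logarithmic gap.

Measuring separation by the Hellinger distance $h$ of the true density would not rescue (3). The Cauchy–Schwarz inequality, applied to $x=\int(z-x/2)\{f(z-x)-f(z)\}\,dz$, gives
$$h^2(f,f(\cdot-x))\ge \frac{x^2}{8+2x^2}\ge\frac{\min(x^2,1)}{10}.$$

Informally, the number four arises as follows. Two models can be confused along a path of outliers of size $\gamma$. The design can offer about $\gamma^2$ continuations at each step, and an outlier has probability about $\gamma^{-r}$. Each of the two competing explanations has to supply only every second outlier. Two steps therefore offer $\gamma^4$ choices at a price of $\gamma^{-r}$, and long paths exist when $r<4$.

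## 4 Two applications

### 4.1 Errors with finite variance

**Proposition 1.** Suppose that the errors are independent and centered, with $E|\varepsilon_i|^r\le\sigma^r$ for some $r\in[2,4)$. For $\alpha\in(0,1)$, Algorithm 1 can be tuned so that $P(\hat A\ne A_0)\le\alpha+p^{-5}$ whenever
$$C_{\min}\ge20c_0\Big(\frac n\alpha\Big)^{(4-r)/(4r)}\frac{\log p}{n}.$$

With finite variance alone, selection is thus consistent for every design when $p\to\infty$ and $\log p=o(n^{3/4}C_{\min})$. Exponentially many features remain possible, as [12] suggests. By Theorem 2B, some power of $n$ must be paid for them. We do not determine the best power.

### 4.2 Estimation of one coefficient

Let $\mu^0$ lie in a known subspace $V$, and let $\theta$ be a nonzero linear functional on $V$, such as a regression coefficient. Define
$$s(b)=\max_{|B|\le b}\ \inf\{\|a\|:\ a_B=0,\ \ a^\top\mu=\theta(\mu)\text{ for all }\mu\in V\}.$$
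When the variances equal $\sigma^2$, $\sigma s(b)$ is the largest standard error of the least squares estimate after $b$ observations are deleted.

**Proposition 2.** Let Assumption A hold with $L=\infty$. Let $0<\alpha\le1/2$ and $T=c_0\rho\log(2/\alpha)$. There is a confidence interval for $\theta(\mu^0)$ with coverage at least $1-\alpha$ and length at most $\sigma s(T)\sqrt T$.

Suppose that $\rho$ is bounded and that deleting $T$ observations cannot more than double the standard error. Then the interval has the same order of length as the classical interval for normal errors. The number of deletions is of order $\log(1/\alpha)$ and does not involve $\dim V$.

## 5 Appendix

### Proof of Lemma 1

*Contrasts.* For $|B|\le T/2$,
$$\|\nu_B\|^2=\min_{\mu\in\mathcal A}\sum_{i\notin B}\mu_i^2\ge T-|B|\ge T/2.$$
The vector $\nu_B$ is orthogonal to the direction space of $\mathcal A+\mathbb R^B$. Hence $u^B$ vanishes on $B$, has inner product $1$ with every point of $\mathcal A+\mathbb R^B$, and satisfies $\|u^B\|^2\le2/T$.

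If $B\subset B'$, then $\langle u^{B'},\nu_B\rangle=1$. Thus $\langle u^{B'},u^B\rangle=\|u^B\|^2$, and
$$\|u^{B'}-u^B\|^2=\|u^{B'}\|^2-\|u^B\|^2.$$
The maximum in (4) is positive, so $|B_*|\le T/4$. Also $3H\le192t\le T/4$. Therefore $u(B)$ is defined for $|B|\le3H$, and maximality of $B_*$ gives
$$\|d(B)\|^2\le8|B|/T^2\le D^2. \tag{8}$$

*Part A.* By independence,
$$EF_B(\varepsilon)\le2\exp(8\lambda^2\|u(B)\|^2)\le2e^t.$$
Moreover $Eg(\varepsilon_i)\le1$, and $F_B$ does not depend on the coordinates in $B$. Hence $E\Phi(\varepsilon)\le2e^t\sum_Sw(S)$.

The weights of all possible $S_0$ sum to at most $\prod_i(1+\lambda^2u_i^2)\le e^{t/8}$. Given $B_{j-1}$, the weights of all possible $S_j$ sum, by (8), to at most
$$\sum_{b\ge1}\frac{(b/9)^b}{b!}\le\sum_{b\ge1}(e/9)^b\le\frac12.$$
Summing over $J$ gives $\sum_Sw(S)\le2e^{t/8}$, so $E\Phi(\varepsilon)\le4e^{2t}$. Markov's inequality, applied to $F_\emptyset$ and to $\Phi$, proves Part A.

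*Two elementary inequalities.* For real $a,a'$,
$$\varphi(a)\varphi(a')\ge\begin{cases}e^{a+a'},&|a+a'|\le1,\\ 1+|a+a'|,&|a+a'|>1.\end{cases} \tag{9}$$
To see this, note that $\varphi\ge31/32$ everywhere, $\varphi(a)\ge1+3|a|$ for $|a|\ge1/2$, and $\varphi(a)\ge e^a$ for $|a|\le2$. In the first case, either $|a|,|a'|\le2$, or the product exceeds $7\cdot31/32>e$. In the second case, the product is at least $\frac{31}{32}(1+\frac32|a+a'|)\ge1+|a+a'|$.

Also, for $|a|,|a'|\le L$,
$$g(a)g(a')\ge\frac{a^4+a'^4}{4\rho^4}\ge\frac{(a-a')^4}{32\rho^4}. \tag{10}$$

*Part B.* Suppose that $y,y'\in\mathcal T$ and that $\mu=y-y'$ is within distance $1$ of $c\mathcal A$, with $c\ge1$. By (5),
$$\Phi(y)\Phi(y')\le16e^{6t}<e^{9t}. \tag{11}$$
We exhibit one chain whose term alone contradicts (11).

For $|B|\le3H$, put $x_i=x_i(B)=\lambda u_i(B)\mu_i$. Then
$$\sum_ix_i\ge\lambda\big(c-\sqrt{2/T}\big)\ge3\lambda/4. \tag{12}$$
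Keep the term with sign $s$ in $F_B(y)$ and the term with sign $-s$ in $F_B(y')$. For the better choice of $s$, (9) yields
$$\log\{F_B(y)F_B(y')\}\ge\Big|\sum_{|x_i|\le1}x_i\Big|+\sum_{|x_i|>1}\log(1+|x_i|)\ge0. \tag{13}$$

Let $R=\sqrt\rho\ge1$ and $S_0=\{i:|\lambda u_i\mu_i|>R\}$. By (5) and by (13) with $B=\emptyset$,
$$|S_0|\log(1+R)\le\log(4e^{4t})\le6t. \tag{14}$$
In particular $|S_0|\le H$.

Extend the chain as follows. While $|B_{j-1}\setminus S_0|<H$, look for a set $S_j$ outside $B_{j-1}$, of some size $b\in[1,H]$, such that
$$|d_i(B_{j-1})\mu_i|\ge10\rho D/\sqrt b\qquad\text{for all }i\in S_j. \tag{15}$$
Stop if there is none. The final union $B$ has at most $3H$ elements, so the result is a chain.

Consider the product of this chain's terms in $\Phi(y)$ and $\Phi(y')$. By (10), each $i\in S_0$ contributes a factor of at least
$$\frac{(\lambda u_i\mu_i)^4}{32\rho^4}\ge\frac1{32R^4}\ge(1+R)^{-9}.$$
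By (10) and (15), each later index contributes at least $(100/9)^2/32>e$. With (14),
$$\Phi(y)\Phi(y')\ge\exp(-54t+|B\setminus S_0|)\,F_B(y)F_B(y'). \tag{16}$$
If $|B\setminus S_0|\ge H\ge63t$, then (13) and (16) contradict (11).

Otherwise the chain stopped because no set satisfies (15). Put $z_i=\lambda|d_i(B)\mu_i|$ for $i\notin B$. For each $b\le H$, the $b$th largest $z_i$, taken as zero if there is none, is at most
$$\frac{10\rho\lambda D}{\sqrt b}=\frac52R\sqrt{\frac{24H}{c_0b}}\le R\sqrt{H/b}.$$
So at most $H$ of the $z_i$ exceed $R$, and these sum to at most $2RH$.

Now $x_i=0$ on $B$. Off $B$ we have $|x_i|\le R+z_i$, because $S_0\subset B$. Since $\lambda=Rt\sqrt{c_0}/4$,
$$\sum_{|x_i|>2R}|x_i|\le3RH\le192Rt\le\lambda/4.$$
By (12), $\sum_{|x_i|\le2R}x_i\ge\lambda/2$. Concavity gives $\log(1+x)\ge x/(2R)$ on $[0,2R]$. Thus (13) gives
$$\log\{F_B(y)F_B(y')\}\ge\lambda/(4R)\ge192t,$$
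and (16) again contradicts (11). ∎

### Proof of Theorem 1

Here $t\ge20\log p$. For a pair of order $k$, the set (6) lies in a space of dimension at most $k$. A volume comparison gives $|\mathcal N(A,A')|\le(5e^{t/4})^k$. Since $nlk=c_0\rho kt$, Lemma 1 applies to every region in Step 2.

Let $\mathcal E$ be the event that $\|\varepsilon\|_\infty\le L$, that $\|\Pi\varepsilon\|\le e^{t/4}$, and that $\varepsilon$ lies in every region arising from a pair with $A_0$ as one of its members.

The members of a pair of order $k$ differ in at most $2k$ elements. So at most $2p^{2k}$ such pairs contain $A_0$. Also $E\|\Pi\varepsilon\|^2\le p$. By Markov's inequality and Lemma 1A,
$$P(\mathcal E^c)\le\alpha_L+pe^{-t/2}+4\sum_{k\ge1}(5p^2e^{-3t/4})^k\le\alpha_L+(p+5)e^{-t/2}\le\alpha_L+e^{-t/4},$$
where we used $\max(5p^2,p+5)\le p^5\le e^{t/4}$.

On $\mathcal E$, the set $A_0$ is retained, with residual $\varepsilon$. Suppose that some $A\ne A_0$ with $|A|\le p_0$ is also retained, with residual $y$. Then $(A,A_0)$ is a pair of order $k=|A_0\setminus A|$, and $y-\varepsilon\in\mu^0+V_A$.

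Let $v^0$ be the projection of $y-\varepsilon$ onto $V_{A\cup A_0}\cap V_A^\perp$. This space lies in the range of $\Pi$, so $\|v^0\|\le2e^{t/4}$. Also $v^0+V_A=\mu^0+V_A$, on which $\Psi\ge nlk$ by (2). Thus $v^0$ belongs to (6), and some $v\in\mathcal N(A,A_0)$ has $\|v-v^0\|\le1$.

Now $y$ and $\varepsilon$ both lie in $\mathcal T(v+V_A,kt)$, and $y-\varepsilon$ is within distance $1$ of $v+V_A$. This contradicts Lemma 1B. Hence $\hat A=A_0$ on $\mathcal E$. ∎

### Proof of Theorem 2

Both parts follow from one construction. Its second-moment calculation for a random path is in the spirit of [1], but here the path is divided between two error vectors.

**Lemma 2.** Let $2\le m\le N$ be integers, $a=1000/N^2$ and $\gamma=m\sqrt{2N}$. Let $\xi$ be $\gamma$ times the difference of two independent Poisson$(a)$ variables. Suppose that $f$ has mean zero and variance one, and is the density of $\xi$ plus an independent variable. If $n_*\ge(2N)^{36}$, then selection is impossible at level
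$$\frac{m}{22\log(2N)}\cdot\frac{\log p}{n}.$$

*Proof.* **Step 1: a network.** Put $j_{-1}=j_0=0$. Each word $(j_1,\dots,j_m)\in\{1,\dots,N\}^m$ defines a directed path through the vertices $(i;j_{i-1},j_i)$ at levels $i=0,\dots,m$. The union of these paths has a single source $o$, at most $mN^3$ edges, and degrees at most $2N$.

For a function $\mu$ on the edges, let $\operatorname{div}\mu$ record outflow minus inflow at the vertices of level less than $m$. The indicator of each path has divergence $e_o$. We claim that
$$\operatorname{div}\mu=\gamma e_o\quad\Longrightarrow\quad\Psi(\mu)\ge m. \tag{17}$$
This is clear if at least $m$ edges have $|\mu|>1$. Otherwise, at most $m$ vertices are connected to $o$ through such edges, and all have level less than $m$. The net flow out of this vertex set is $\gamma$. It crosses at most $2Nm$ edges, each with $|\mu|\le1$. By the Cauchy–Schwarz inequality, these edges contribute at least $\gamma^2/(2Nm)=m$ to $\Psi$.

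**Step 2: hiding half of a path.** Let $Z,Z'$ be independent arrays of i.i.d. Poisson$(a)$ variables on the edges. Take an independent uniform word. Let $\pi_1$ and $\pi_2$ indicate the odd-numbered and even-numbered edges of its path. Then
$$\operatorname{div}\{(Z+\pi_1)-Z'\}=e_o+\operatorname{div}\{Z-(Z'+\pi_2)\}. \tag{18}$$

For $s=1,2$, the likelihood ratio of $Z+\pi_s$ with respect to $Z$ is $E_\pi\prod_{e\in\pi_s}(Z_e/a)$. With $\pi'$ an independent copy of the path, its second moment is
$$E(1+1/a)^{|\pi_s\cap\pi_s'|}=\sum_Ia^{-|I|}\,P(\text{the paths share their $i$th edge for all }i\in I), \tag{19}$$
where $I$ ranges over sets of edge numbers with the parity of $s$.

Sharing the $i$th edge means agreeing in $(j_{i-2},j_{i-1},j_i)$. Split $I$ into maximal runs $i,i+2,\dots,i+2(k-1)$. Different runs involve disjoint letters. A run involves $2k+1$ random letters if $i\ge3$, $2k$ if $i=2$, and $2k-1$ if $i=1$. Its factor in (19) is therefore $1000^{-k}$ times $N^{-1}$, $1$ or $N$, respectively.

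Let $\zeta=\sum_{k\ge1}1000^{-k}=1/999$. Summing over the starting points and lengths of the runs bounds (19) by
$$(1+N\zeta)(1+\zeta/N)^m\le N\quad(s=1),\qquad(1+\zeta)(1+\zeta/N)^m\le e^{2\zeta}\quad(s=2).$$

Let $Q_0$ and $Q_1$ be the laws of $\operatorname{div}(Z-Z')$ and $e_o+\operatorname{div}(Z-Z')$. Let $Q$ be the law of (18). Data processing, applied to the two sides of (18), gives
$$\int(dQ/dQ_0)^2\,dQ_0\le N,\qquad \mathrm{TV}(Q,Q_1)\le\tfrac12\sqrt{e^{2\zeta}-1}\le1/32.$$
Let $Q'$ be the probability measure proportional to $\min(Q,Q_1)$. Then $\frac{31}{32}Q'\le\min(Q,Q_1)$. So, for some probability measure $Q''$,
$$Q_1=\tfrac{31}{32}Q'+\tfrac1{32}Q'',\qquad \mathrm{KL}(Q',Q_0)\le\log\int(dQ'/dQ_0)^2\,dQ_0\le\log(2N). \tag{20}$$

**Step 3: the design.** Put $M=(2N)^{32}\le p$ and $G=\lceil3\log p/\log M\rceil$, so that $G\le4\log p/\log M$.

A Hamming ball of radius $G/2$ in $\{1,\dots,M\}^G$ has at most $2^GM^{G/2}$ points. The greedy Gilbert–Varshamov construction [10] thus gives at least $(M/4)^{G/2}\ge M^{G/3}\ge p$ words at mutual distance at least $G/2$. Call $p$ of them $c(1),\dots,c(p)$.

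Take $G$ groups of $M$ disjoint copies of the network, with one observation per edge. This uses at most $GMmN^3\le(2N)^{36}\log p\le n$ observations. Any remaining rows of $X$ and $W$ are zero, and carry no information. Let the columns of $W$ span the edge functions with zero divergence in every copy. Let column $j$ of $X$ indicate, in each group $k$, one fixed path in copy $c_k(j)$.

Suppose that $\beta^0=\gamma e_j$, that $A=\emptyset$ or $A=\{j'\}$ with $j'\ne j$, and that $\nu\in V_A$. Then $\mu^0-\nu$ has divergence $\gamma e_o$ in at least $G/2$ copies. By (17),
$$nC_{\min}\ge\frac{Gm}{2}\ge\frac{3m\log p}{64\log(2N)}\ge\frac{m\log p}{22\log(2N)}.$$

**Step 4: information.** Adding independent noise only randomizes a selector. We may therefore take the errors to be copies of $\xi$, and allow randomized selectors. Let $J$ be uniform on $\{1,\dots,p\}$, with $\beta^0=\gamma e_J$.

Give $W\eta^0$ an independent isotropic normal prior on $V_\emptyset$. As its variance tends to infinity, replacing the projection of $Y$ onto $V_\emptyset$ by $W\eta^0$ changes the joint law of $(J,Y)$ by a vanishing amount in total variation. The orthogonal component of the edge observations is determined by $\operatorname{div}Y$. So it suffices to bound the error of selectors based on $\operatorname{div}Y$.

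Given $J$, the copies are independent. In group $k$, $\operatorname{div}Y/\gamma$ has law $Q_1$ in copy $c_k(J)$ and law $Q_0$ in the others. Reveal which component of the mixture (20) was drawn, a label that is independent of $J$.

- Given $Q'$, the information in the group is at most $\mathrm{KL}(Q',Q_0)$, by comparison with the reference law $Q_0^{\otimes M}$.
- Given $Q''$, it is at most $\log M$.

Summing over the groups, the mutual information satisfies
$$\mathcal I(J;\operatorname{div}Y)\le G\{\log(2N)+\tfrac1{32}\log M\}=\frac{G\log M}{16}\le\frac{\log p}{4}.$$
By Fano's inequality [5], the error probability is at least $1-(\mathcal I+\log2)/\log p>2/3$. This proves Lemma 2.

*Part A.* Take $m=\lfloor\rho/10\rfloor\ge\rho/15$ and $N=8000m^2$. Then $\xi$ has variance $2a\gamma^2=1/2$ and fourth cumulant $2a\gamma^4=8000m^4$. Let $f$ be the density of $\xi$ plus an independent $N(0,1/2)$ variable. It has variance one and fourth moment $3+8000m^4\le\rho^4$. Since $2N\le160\rho^2\le\rho^4$, Lemma 2 gives the stated level.

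*Part B.* Fix an integer $\kappa\ge4r/(4-r)$. Let $\xi_k$ be independent variables as in Lemma 2, with $m_k=2^k$ and $N_k=m_k^\kappa$. Integers satisfy $|x|^r\le x^4$. Hence, for a constant $C$,
$$E|\xi_k|^r\le\gamma_k^r(2a_k+12a_k^2)\le Cm_k^rN_k^{r/2-2}\le C2^{-kr}.$$
Choose $k_0\ge1$ with $\sum_{k\ge k_0}\|\xi_k\|_{L_r}\le1/2$. Let $f$ be the density of $\sum_{k\ge k_0}\xi_k$ plus an independent centered normal variable that brings the variance to one. It is smooth and symmetric, with finite $r$th moment.

Lemma 2 applies to this single $f$ for every $k\ge k_0$. Use the largest $k$ with $(2N_k)^{36}\le n_*$. Then $m_k$ is of order $n_*^{1/(36\kappa)}$, and $\log(2N_k)\le\log n_*$. The claim follows with $c_r=1/(37\kappa)$. ∎

### Proof of Proposition 1

Take $L=(n/\alpha)^{1/r}$. Markov's inequality gives $\alpha_L\le nL^{-r}=\alpha$. Also $E\varepsilon_i^2\le1$ and $E\varepsilon_i^4I(|\varepsilon_i|\le L)\le L^{4-r}$. Apply Theorem 1 with $\rho=L^{(4-r)/4}$ and $l=20c_0\rho\log p/n$. ∎

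### Proof of Proposition 2

We may assume that $s(T)<\infty$. Put $t=\log(2/\alpha)$, $\omega=s(T)\sqrt T$ and $\mathcal A=\{\mu\in V:\theta(\mu)=\omega\}$.

If $\mu\in V$ and $\Psi(\mu)<T$, then $B=\{i:|\mu_i|>1\}$ has fewer than $T$ elements. Hence $\theta(\mu)\le s(T)\|\mu_{B^c}\|<\omega$. Thus $\Psi\ge T$ on $\mathcal A$.

Take as the interval the convex hull of
$$\{\theta(\nu):\ \nu\in V,\ Y-\nu\in\mathcal T(\mathcal A,t)\}.$$
By Lemma 1A, it covers $\theta(\mu^0)$ with probability at least $1-\alpha$. If two points of the displayed set differed by $\omega$ or more, their residuals would differ by an element of $c\mathcal A$ with $c\ge1$. Lemma 1B excludes this, so the length is at most $\omega$. ∎
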